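# Limits of Slowly Varying Monotone Estimators over Directed Graphs under Sensor Spoofing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ agents tracks a parameter that moves by at most $\Delta_t=(1+t)^{-\theta_1}$ per step, while a fraction $s<1/2$ of the sensors is spoofed. We ask how small the error can be when each agent stores and broadcasts only its estimate, as in the REWB algorithm of Bhattacharyya, Rokade and Kalaimani. We consider all scalar update rules that are order preserving, commute with translations, and vary slowly in time. They may be nonlinear, nonsmooth and tailored to the graph. For $24/s\le D\le N$ we exhibit a graph of diameter at most $D$ on which every such rule has asymptotic error $\Omega(s^3\min\{ND,\,D^2/(1-2s)\})\Delta_t$. Conversely, on every strongly connected digraph of diameter at most $D$, a saturated consensus+innovations rule with weights designed offline has asymptotic error $O(D^2/(1-2s))\Delta_t$. The bounds match up to absolute constants when $s\ge1/4$ and $96\le D\le(1-2s)N$. The node weights of REWB, in contrast, can cost a factor exponential in $N$.

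## I. Introduction

Sensor networks often monitor a quantity that changes while it is being measured, and some of their sensors may be fed false signals. A common defence is the consensus+innovations update with a saturated innovation. Each agent keeps one estimate, mixes it with those of its neighbours, and moves a bounded distance towards its own reading.

The SIU algorithm of Chen, Kar and Moura [2] recovers a static parameter in this way over an undirected graph, provided fewer than half of the sensors are attacked. Bhattacharyya, Rokade and Kalaimani [1] combine this update with the weight balancing of [3]. Their REWB algorithm handles directed graphs, a moving attacked set and drift of size $t^{-\theta_1}$. Its stated error exponent is at most $\alpha_1-\beta_1$, for step-size exponents $0<\beta_1<\alpha_1<\theta_1$. He et al. [4] bound the error of a saturated filter on undirected graphs in terms of the Laplacian spectrum. The threshold $1/2$ cannot be raised, so the room for improvement lies in the error. These works bound the errors of particular algorithms from above, and leave open what better weights or a nonlinear consensus term could achieve.

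The closest lower bound we know is due to Olshevsky and Tsitsiklis [5]. They show that single-state averaging with differentiable, time-invariant updates needs $\Omega(N^2)$ steps on a path. Their proof linearizes at consensus. That approach is not available here, because resilient rules are typically nonsmooth and an attack holds them in saturation. We show instead that an accurate estimator yields a small deterministic approximate counter. We then adapt Wang's potential argument for such counters [6], which builds on Ajtai et al. [7].

We call a scalar single-state estimator *regular* if it is order preserving, commutes with translations and varies slowly (Definition 1). SIU and REWB are regular. Our contributions are as follows.

- For $24/s\le D\le N$, there is a graph of diameter at most $D$ on which every regular estimator amplifies the drift by $\Omega(s^3\min\{ND,D^2/(1-2s)\})$. The graph is undirected and the attacked set is fixed (Theorem 1).
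- On every strongly connected digraph, an estimator of the same form as REWB, with weights and thresholds designed offline, amplifies the drift by $O(D^2/(1-2s))$, even under moving attacks (Theorem 2). For $s\ge1/4$ and $96\le D\le(1-2s)N$, no regular rule improves on this worst case by more than a constant factor (Corollary 1).
- As an intermediate result, every strongly connected digraph carries a Markov chain with stationary probabilities at least $1/(6N)$ and mixing time $O(D^2)$ (Lemma 1). Olesker-Taylor and Zanetti [8] obtain $O(D^2\log N)$ on undirected graphs, with a stationary law closer to uniform. We allow directed edges and remove the logarithm.

*Notations.* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_B$ is the indicator of a set $B$. The map $\mathrm{sat}_\gamma$ is the projection onto the ball of radius $\gamma\ge0$ about the origin. Numerical constants are not optimized.

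Section II formulates the problem. Section III presents the weights, the algorithm and the main results. Section IV gives two examples, and Section V concludes. Proofs are in the appendices.

## II. Problem Formulation

### A. System Model

We use the model of [1]. The agents $\mathcal V=\{1,\dots,N\}$ communicate over a digraph $\Gamma=(\mathcal V,\mathcal E)$, where $(i,j)\in\mathcal E$ means that $i$ hears $j$. Let $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$.

**Assumption 1.** $\Gamma$ is strongly connected and has diameter at most $D$.

**Assumption 2.** For known $\Theta,\theta_1>0$, the parameter $\theta^*(t)\in\mathbb R^M$ satisfies
$$\|\theta^*(t)\|\le\Theta,\qquad \|\theta^*(t+1)-\theta^*(t)\|\le\Delta_t:=(1+t)^{-\theta_1}.$$

At time $t$ an unknown set $\mathcal B_t$ of at most $f$ agents is attacked, where $1\le f<N/2$. The reading $y_i(t)$ is arbitrary for $i\in\mathcal B_t$ and equals $\theta^*(t)$ otherwise. We write
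$$s=f/N,\qquad m=N-2f=(1-2s)N.$$

A *run* is a choice of the parameter trajectory, the attacked sets and the false readings. The *gain* of a deterministic estimator with estimates $x_i(t)$ is
$$E=\sup_{\text{runs}}\ \limsup_{t\to\infty}\ \max_i\frac{\|x_i(t)-\theta^*(t)\|}{\Delta_t}.$$
Restricting to runs in which $\mathcal B_t$ is constant defines $E_{\rm fix}\le E$.

### B. Regular Estimators

**Definition 1 (Regular estimator).** Let $M=1$. An estimator is *regular* if
$$x_i(t+1)=F_i^t\big(x(t),y_i(t)\big)+r_i(t),$$
where $F_i^t$ depends on $x$ only through the coordinates in $\mathcal N_i\cup\{i\}$, and $r_i(t)=o(\Delta_t)$ in every run with bounded states. For large $t$ we require:

- **(R1)** $F_i^t$ is nondecreasing in each argument.
- **(R2)** $F_i^t(x+c\mathbf 1,y+c)=F_i^t(x,y)+c$ for all real $c$, and $F_i^t(0,0)=O(\Delta_t)$.
- **(R3)** For each $R>0$, $F_i^{t+1}-F_i^t=o(\Delta_t)$ uniformly on $\|(x,y)\|_\infty\le R\Delta_t$.

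The maps may be designed with full knowledge of $\Gamma,f,\Theta$ and $\theta_1$. The class contains every fixed composition of convex combinations, maxima, minima, medians, trimmed means and offsets proportional to $\Delta_t$.

It also contains REWB, whose update is
$$x_i(t+1)=x_i(t)-\beta(t)[L(t)x(t)]_i+\alpha(t)\,\mathrm{sat}_{\gamma(t)}\big(y_i(t)-x_i(t)\big).\tag{1}$$
Here $L(t)=(D^{\rm out}-A)\,\mathrm{diag}(w(t))$, with $A$ the adjacency matrix and $D^{\rm out}$ the out-degree matrix. The node weights $w(t)$ converge geometrically to balancing weights $w^\infty$ [1, Appendix A], so replacing $L(t)$ by its limit changes only $r(t)$. Then (R2) holds. Since $\alpha(t),\beta(t)\to0$, (R1) and (R3) hold for any thresholds $\gamma(t)\ge0$. The same reasoning covers SIU.

## III. Results

### A. Weight Balancing

We balance the graph with edge weights, obtained by superposing closed walks through a root.

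**Lemma 1.** Under Assumption 1 there is a row-stochastic matrix $P$, with stationary distribution $\pi$, such that:

1. $P_{ii}\ge1/2$, and $P_{ij}=0$ for $j\notin\mathcal N_i\cup\{i\}$;
2. $\pi_i\ge1/(6N)$ for all $i$;
3. $\|P^k(i,\cdot)-P^k(j,\cdot)\|_1\le2\cdot2^{-\lfloor k/T\rfloor}$ for all $i,j,k$, where $T=240D^2$.

The proof is given in Appendix A.

### B. Algorithm

Since $\pi$ need not be uniform, we give every sensor the same influence by making its threshold inversely proportional to $\pi_i$. For a constant $H>1$, define
$$\delta_0=\max\{1,\Theta\},\qquad\delta_{t+1}=\max\{\Delta_{t+1},(1-1/H)\delta_t\}.\tag{2}$$
Then $\delta_t\ge\Delta_t$. Equality holds for all large $t$, because $\Delta_{t+1}/\Delta_t\to1$.

**Algorithm 1.** Take $P,\pi,T$ from Lemma 1. Set $G=24/(1-2s)$, $H=6TG$ and $x(0)=0$. At each step, agent $i$ computes
$$x_i(t+1)=\sum_jP_{ij}x_j(t)+\tfrac12\,\mathrm{sat}_{\gamma_i(t)}\big(y_i(t)-x_i(t)\big),\qquad\gamma_i(t)=\frac{4\delta_t}{m\pi_i}.\tag{3}$$

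For $M=1$ this estimator is regular. In particular, (R1) follows from $P_{ii}\ge1/2$, and (R3) from $\delta_{t+1}-\delta_t=o(\Delta_t)$.

### C. Main Results

**Theorem 1.** Let $M=1$, and let $D$ be an integer with $24/s\le D\le N$. There is an undirected tree with $N$ agents and diameter at most $D$ on which every regular estimator has
$$E_{\rm fix}\ \ge\ 10^{-5}\,s^3\,\min\Big\{ND,\ \frac{D^2}{1-2s}\Big\}.$$

**Theorem 2.** Under Assumptions 1 and 2, for every $M$ and every run, Algorithm 1 satisfies
$$\|x_i(t)-\theta^*(t)\|\le\frac{57600\,D^2}{1-2s}\,\delta_t\qquad\text{for all }i\text{ and }t.$$
In particular, $E\le57600D^2/(1-2s)$.

The term $ND$ in Theorem 1 cannot be removed, because a nonlinear rule attains it.

**Proposition 1.** Let $M=1$. Every connected undirected graph of diameter at most $D$ admits a regular estimator with $E_{\rm fix}\le9ND$.

These results are proved in Appendices C, D and E. Together they give the following.

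**Corollary 1.** Let $M=1$, $1/4\le s<1/2$ and $96\le D\le N$. Consider the best gain of a regular estimator, in the worst case over graphs with $N$ agents that satisfy Assumption 1. Up to absolute constant factors:

1. over digraphs, the best $E$ is $D^2/(1-2s)$, provided $D\le N-2f$;
2. over undirected graphs, the best $E_{\rm fix}$ is $\min\{ND,D^2/(1-2s)\}$.

**Remark 1.** Agents that relay all time-stamped readings can take a majority vote and achieve $E\le D+1$. In the range of part 1, regular estimators therefore lose a factor of order at least $D/(1-2s)$. In the same range, one-way links and a moving attacker do not change the order of the worst case.

**Remark 2.** The weights in Lemma 1 come from a fixed-point theorem and use the whole graph, whereas REWB computes its weights online. Appendix A also gives an explicit choice, which loses a factor $O(\log N)$.

## IV. Examples

The first example shows that tuning REWB cannot replace the weights of Lemma 1. Let $\Lambda_N$ be the digraph in which each $j<N$ sends to $j+1$ and each $j\ge2$ sends to $1$. Graphs of this kind are a standard source of exponentially uneven stationary distributions; see [9].

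**Proposition 2.** Let $M=1$, and consider (1) with any prescribed nonnegative sequences $\alpha(t),\beta(t),\gamma(t)$.

1. If $\alpha(t)\to0$, then $E_{\rm fix}=\infty$ on every graph.
2. On $\Lambda_N$, if $\beta(t)w_1^\infty\le1$ for all $t$, then $E_{\rm fix}\ge2^{N-3}$, even for $f=1$.

The condition in part 2 says that agent 1 has a nonnegative self-weight in the balanced consensus step. On the same graph with $f=1$, Algorithm 1 has gain $O(N^2)$.

The second example gives a quadratic bound with a moderate constant. It also shows that (R3) cannot be dropped.

**Proposition 3.** Let $M=1$, and let $\Gamma$ be the undirected path with $N=2f+1$ agents. Every regular estimator has $E_{\rm fix}\ge f(f+1)/4$. There is an estimator that meets all of Definition 1 except (R3) and has $E\le6N+3$.

Both propositions are proved in Appendix F.

## V. Conclusion

For $s\ge1/4$ and $96\le D\le N-2f$, the best worst-case tracking error of regular estimators over digraphs has order $D^2t^{-\theta_1}/(1-2s)$. Saturated consensus+innovations attains it once the weights and thresholds are redesigned. Any further gain requires leaving the class, for example through extra state or rapidly switching updates. When $N-2f<D$, our bounds for directed graphs or moving attacks differ by a factor of order $D/(N-2f)$. That case remains open, as does the sharp dependence on small $s$.

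## Appendix A

*Proof of Lemma 1.* As in [8], we add weight along paths to a root. Step 2 is a path-counting Poincaré inequality in the style of [10], and Step 4 uses the standard variance argument for nonreversible chains [11]. Step 3 removes the logarithm.

*Step 1: the chain.* Fix a root $r$ and put $\ell=2D$. For each $v\ne r$, choose a closed walk $C_v$ in $\mathcal E$ of length at most $\ell$ through $r$ and $v$. Let $C_r$ be the walk of length zero at $r$. For a probability vector $\omega$ on $\mathcal V$, put
$$w=\tfrac13\big(\tfrac1N\mathbf 1+\mathbf 1_{\{r\}}+\omega\big),\qquad Q_{ij}=\sum_vw_v\,\#\{\text{uses of }(i,j)\text{ by }C_v\}.$$
Row $i$ and column $i$ of $Q$ have the same sum $q_i$, and $\sum_iq_i\le\ell$. Define
$$L=\mathrm{diag}(q)-Q,\qquad\mu=q+\ell w,\qquad P=I-\tfrac12\mathrm{diag}(\mu)^{-1}L.$$
Then $P$ is irreducible and satisfies part 1. Its stationary distribution is proportional to $\mu$, and $\sum_i\mu_i\le2\ell$. Hence $\pi_i\ge w_i/2$, which gives part 2 and $\pi_r\ge1/6$.

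*Step 2: two inequalities.* Let $\phi\in\mathbb R^N$ have $\phi_r=0$, and let $\Phi_v$ be the maximum of $|\phi|$ on $C_v$. The total variation of $\phi$ along $C_v$ is at least $2\Phi_v$. By Cauchy–Schwarz,
$$\phi^TL\phi=\tfrac12\sum_{i,j}Q_{ij}(\phi_i-\phi_j)^2\ge\frac2\ell\sum_vw_v\Phi_v^2.\tag{4}$$
The definition of $\mu$ gives
$$\sum_i\mu_i|\phi_i|^p\le2\ell\sum_vw_v\Phi_v^p,\qquad p=1,2.\tag{5}$$

*Step 3: choice of $\omega$.* Let $h_i$ be the expected time to hit $r$ from $i$. Then $h_r=0$ and $(Lh)_i=2\mu_i$ for $i\ne r$, so $h^TLh=2\mu^Th$. Applying (4) and (5) to $\phi=h$ gives
$$\Big(\sum_vw_v\Phi_v\Big)^2\le\sum_vw_v\Phi_v^2\le2\ell^2\sum_vw_v\Phi_v.$$
Since $h_v\le\Phi_v$ and $\omega\le3w$, we obtain $\omega^Th\le6\ell^2$ for every $\omega$.

The vector $h$ depends continuously on $\omega$. Map $\omega$ to the set of probability vectors supported on the maximizers of $h$. This correspondence on the simplex has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. For that $\omega$,
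$$\max_ih_i=\omega^Th\le6\ell^2.\tag{6}$$

*Step 4: mixing.* Write $\|\phi\|_\mu^2=\sum_i\mu_i\phi_i^2$, and suppose $\pi^T\phi=0$. By (4) and (5),
$$\|\phi\|_\mu^2\le\|\phi-\phi_r\mathbf 1\|_\mu^2\le\ell^2\phi^TL\phi.$$
The matrix $2P-I$ is stochastic and preserves $\pi$, so it does not increase $\|\cdot\|_\mu$. Expanding $\|(2P-I)\phi\|_\mu^2\le\|\phi\|_\mu^2$ yields
$$\|P\phi\|_\mu^2\le\langle\phi,P\phi\rangle_\mu=\|\phi\|_\mu^2-\tfrac12\phi^TL\phi\le\Big(1-\frac1{2\ell^2}\Big)\|\phi\|_\mu^2.$$
Taking $\phi=\mathbf 1_S-\pi(S)\mathbf 1$ for $S\subseteq\mathcal V$ gives
$$|P^k(i,S)-\pi(S)|\le\tfrac12\pi_i^{-1/2}e^{-k/(4\ell^2)}.\tag{7}$$

For $i=r$ and $k\ge10\ell^2$, this is at most $1/8$. By (6) and Markov's inequality, the chain hits $r$ within $48\ell^2$ steps with probability at least $7/8$, from any start. By the strong Markov property, every row of $P^T$, with $T=60\ell^2$, is within $1/4$ of $\pi$ in total variation. Any two rows are thus within $1/2$ of each other. The maximal total variation distance between rows is submultiplicative, which proves part 3. ∎

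If Step 3 is skipped and $\omega$ is uniform, (7) gives part 3 with $T=O(D^2\log N)$.

## Appendix B

This appendix contains the intermediate lemmas for Theorem 1. Fix a regular estimator with $K:=E_{\rm fix}<\infty$.

We use the following trajectories. Take times $t_\nu\ge\nu$ such that the windows $W_\nu=[t_\nu,t_\nu+\nu)$ are disjoint and $\sum_\nu\nu\Delta_{t_\nu}\le\Theta$. The *rising ramp* starts at $0$, increases by $\Delta_t$ when $t$ lies in a window, and is constant otherwise. The *falling ramp* is its negative. Both satisfy Assumption 2.

The first lemma uses the sub- and supersolution comparison that is familiar for order-preserving, additively homogeneous maps [12].

**Lemma 2.** For each $B\subseteq\mathcal V$ with $|B|\le f$ there are $u^B,v^B\in[-K,K]^N$ with the following property. For any two such sets $B,B'$, put $\Psi=v^{B'}-u^B$. Then every $i\in B\cup B'$ has a neighbour $j\in\mathcal N_i$ with $\Psi_j\le\Psi_i-2$. In particular, $K\ge1/2$.

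*Proof.* Put $\hat F_i^t(x,y)=F_i^t(\Delta_tx,\Delta_ty)/\Delta_t$. By (R1) and (R2), for large $t$ these maps are 1-Lipschitz in the maximum norm and uniformly bounded at the origin. By the Arzelà–Ascoli theorem, they converge locally uniformly along some sequence $t_\nu$ to maps $F_i$. The limits are local and order preserving, and they commute with translations.

By (R3) and $\Delta_{t+1}/\Delta_t\to1$, we also have $\hat F_i^{t_\nu+k}\to F_i$ for each fixed $k$. Thin the sequence so that it defines a ramp.

Run the rising ramp with readings $y_i(t)=\theta^*(t)+\eta_i\Delta_t$, where $\eta=-2K\mathbf 1_B$. The scaled error $e(t)=(x(t)-\theta^*(t)\mathbf 1)/\Delta_t$ satisfies $\limsup\|e(t)\|_\infty\le K$. In the windows,
$$e_i(t+1)=\hat F_i^t(e(t),\eta_i)-1+o(1).$$
Along a diagonal subsequence, $e(t_\nu+k)\to e^k\in[-K,K]^N$ for every $k\ge0$, and $e_i^{k+1}=F_i(e^k,\eta_i)-1$. Let $u=u^B$ be the coordinatewise $\limsup$ of $e^k$. Monotonicity and continuity give
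$$u_i+1\le F_i(u,\eta_i).$$
The falling ramp with $\eta'=2K\mathbf 1_{B'}$, and a $\liminf$, similarly give $v=v^{B'}$ with
$$v_i-1\ge F_i(v,\eta_i').$$

Let $i\in B\cup B'$, and let $\psi\le2K$ be the minimum of $\Psi$ on $\mathcal N_i\cup\{i\}$. Then $u_j+\psi\le v_j$ on this set, and $\eta_i+\psi\le\eta_i'$. Therefore
$$u_i+1+\psi\le F_i(u+\psi\mathbf 1,\eta_i+\psi)\le F_i(v,\eta_i')\le v_i-1.$$
So $\psi\le\Psi_i-2$. Finally, $\Psi\in[-2K,2K]^N$ forces $4K\ge2$. ∎

**The graph.** For $1\le n<N$, let $d=\lceil N/n\rceil$. Split the agents into blocks $\mathcal V_1,\dots,\mathcal V_d$, all of size $n$ except possibly the last, which may be smaller. Each block is a star with hub $o_k$, and the hubs form the path $o_1,\dots,o_d$. This undirected tree $\Gamma_{N,n}$ has diameter at most $d+1$. From now on the estimator runs on $\Gamma_{N,n}$.

**Words.** A *word* of length $k$ is an integer sequence $a=(a_1,\dots,a_k)$ with $0\le a_j\le|\mathcal V_j|$. Its *weight* is $\sum_ja_j$, and its *deficit* is $\sum_j(|\mathcal V_j|-a_j)$. A word of length $d$ is *high* if its deficit is at most $f$, and *low* if its weight is at most $f$.

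Order the agents in each block. For a high word $c$, let $B(c)$ consist of the last $|\mathcal V_k|-c_k$ agents of each block. For a low word $z$, let $B'(z)$ consist of the first $z_k$ agents of each block. For $1\le k<d$, put
$$p_k(c)=u^{B(c)}_{o_k}-u^{B(c)}_{o_{k+1}},\qquad q_k(z)=v^{B'(z)}_{o_k}-v^{B'(z)}_{o_{k+1}}.$$
By telescoping, every interval $I\subseteq\{1,\dots,d-1\}$ satisfies
$$\sum_{k\in I}\big(q_k(z)-p_k(c)\big)\le4K.\tag{8}$$

Define integer levels $\hat p_k=\lfloor p_k/2\rfloor$ and $\hat q_k=\lfloor q_k/2\rfloor$, with the conventions $\hat p_0=0$, $\hat q_0=1$ and $\hat p_d=\hat q_d=0$. For high $c$, low $z$ and $1\le k\le d$, we claim that
$$c_k\le z_k\ \text{ and }\ \hat p_{k-1}(c)<\hat q_{k-1}(z)\quad\Longrightarrow\quad k<d\ \text{ and }\ q_k(z)\ge p_k(c)+2.\tag{9}$$

Indeed, $c_k\le z_k$ implies $\mathcal V_k\subseteq B(c)\cup B'(z)$. By Lemma 2, $o_k$ has a neighbour at which $\Psi=v^{B'(z)}-u^{B(c)}$ is smaller by at least $2$. This neighbour is not a leaf of the block, since Lemma 2 places each such leaf above its hub. For $k>1$ it is not $o_{k-1}$, since $\Psi_{o_{k-1}}-\Psi_{o_k}=q_{k-1}(z)-p_{k-1}(c)>0$. So it is $o_{k+1}$, which proves (9).

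The next lemma turns the estimator into a counter that reads the blocks from left to right.

**Lemma 3.** There are functions $\lambda_k$ of the first $k$ letters of a word, with values in $\mathbb Z\cup\{-\infty\}$ and $\lambda_0=0$, such that:

1. $\lambda_k(a)$ is a nondecreasing function of the pair $(\lambda_{k-1}(a),a_k)$;
2. for $0\le k\le d$, $\lambda_k(c)\ge\hat p_k(c)$ if $c$ is high, and $\lambda_k(z)<\hat q_k(z)$ if $z$ is low.

*Proof.* With $\max\emptyset=-\infty$, define
$$\lambda_k(a)=\max\{\hat p_k(c):\ c\text{ high},\ c_k\le a_k,\ \hat p_{k-1}(c)\le\lambda_{k-1}(a)\}.$$
Part 1 is immediate. We prove part 2 by induction, the case $k=0$ being the convention above. A high word is a candidate in its own maximum. If $z$ is low, each candidate $c$ for $\lambda_k(z)$ has $c_k\le z_k$ and $\hat p_{k-1}(c)\le\lambda_{k-1}(z)<\hat q_{k-1}(z)$. Then (9) gives $\hat p_k(c)<\hat q_k(z)$. ∎

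For $0\le k<d$ and integers $i\ge0$, define two quantities over words of length $k$:

- $\lambda_k^+(i)$ is the largest value of $\lambda_k$ on words of weight at most $i$;
- $J_k(i)$ is the smallest deficit of a word with $\lambda_k\le\lambda_k^+(i)$.

The quantity $kn-i-J_k(i)$ plays the role of the potential in [6].

**Lemma 4.**

1. If $k+1<d$ and $0\le j\le\min\{n,i\}$, then $J_{k+1}(i)\le J_k(i-j)+n-j$.
2. If $i\le f$ and $J_k(i)\le f$, then $kn-i-J_k(i)<m$.

*Proof.* For part 1, take words attaining $J_k(i-j)$ and $\lambda_k^+(i-j)$, and append the letter $j$ to both. By Lemma 3, the order of their $\lambda$-values is preserved. The first word now has deficit $J_k(i-j)+n-j$, and the second has weight at most $i$.

For part 2, suppose the inequality fails. Then $N-kn\le(f-i)+(f-J_k(i))$. So some suffix for the remaining blocks has weight at most $f-i$ and deficit at most $f-J_k(i)$. Append it to words attaining $J_k(i)$ and $\lambda_k^+(i)$. We obtain a high word $c$ and a low word $z$ with $\lambda_d(c)\le\lambda_d(z)$. But Lemma 3 gives $\lambda_d(c)\ge0>\lambda_d(z)$. ∎

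## Appendix C

*Proof of Theorem 1.* We may assume $K=E_{\rm fix}<\infty$. Consider $\Gamma_{N,n}$ with $n\le f/8$, and put
$$g=\lfloor f/2\rfloor,\qquad\rho=\min\{n,\lceil8mn/f\rceil\}.$$
Let $1\le k<d$, and let $i$ be a multiple of $\rho$ in $[\rho,g]$. Call $(k,i)$ *separating* if
$$J_k(i)\le g\quad\text{and}\quad\lambda_k^+(i)>\lambda_k^+(i-\rho).$$
Let $S_k$ be the number of separating pairs with first entry $k$. We bound $\sum_kS_k$ from both sides.

*Step 1: resilience requires many separating pairs.* Fix $i$ and let $k_0=\lceil i/n\rceil$. Since $(d-1)n\ge N-f\ge m+2g$, we have $k_0<d$, and Lemma 4(2) gives $J_{d-1}(i)>g$. A word of weight exactly $i$ shows that
$$J_{k_0}(i)\le k_0n-i<n\le g.$$
Let $k_1$ be the first index after $k_0$ with $J_{k_1}(i)>g$. Among the indices $k_0\le k<k_1$, suppose $\sigma$ give separating pairs and $\tau$ do not.

By Lemma 4(1), each step increases $J_k(i)$ by at most $n$. At a non-separating step, $\lambda_k^+(i)=\lambda_k^+(i-\rho)$, so $J_k(i)=J_k(i-\rho)$ and the increase is at most $n-\rho$. Hence
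$$J_{k_1}(i)\le k_0n-i+\sigma n+\tau(n-\rho)=k_1n-i-\tau\rho.\tag{10}$$

As $J_{k_1}(i)\le g+n\le f$, Lemma 4(2) and (10) give $\tau\rho<m$. Either $\rho=n$ or $\rho\ge8mn/f$, and in both cases $\tau(n-\rho)\le f/8$. Now (10) yields
$$f/2<J_{k_1}(i)\le f/8+\sigma n+f/8,$$
so $\sigma\ge f/(4n)$. There are $\lfloor f/(2\rho)\rfloor\ge f/(4\rho)$ choices of $i$. Therefore
$$\sum_kS_k\ge\frac{f^2}{16n\rho}.\tag{11}$$

*Step 2: a small error allows few separating pairs.* Let $\lambda_k^-$ be the smallest value of $\lambda_k$ on words of length $k$ and deficit at most $g$. For fixed $k$, the separating pairs give distinct integers $\lambda_k^+(i)$ in $[\lambda_k^-,\lambda_k^+(g)]$.

Suppose $S_k>0$. Put $b=\lfloor f/(2n)\rfloor$ and $k'=\min\{k+b,d-1\}$. We form two words.

- Extend a word attaining $\lambda_k^+(g)$ by letters $n$ through position $k'$, and then by zeros. The result $z$ has weight at most $g+bn\le f$, so it is low.
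- Extend a word attaining $\lambda_k^-$ by zeros through position $k'$, and then by maximal letters. The result $c$ is high for the same reason.

Let $k\le j\le k'$. A prefix has no larger weight or deficit than the whole word, so Lemma 3 gives
$$\lambda_j^+(g)\le\lambda_j(z)<\hat q_j(z),\qquad\lambda_j^-\ge\lambda_j(c)\ge\hat p_j(c).$$
Since $S_k>0$, we have $\hat p_k(c)<\hat q_k(z)$, and so $q_k(z)>p_k(c)$. Repeated use of (9) gives $q_j(z)-p_j(c)\ge2$ for $k<j\le k'$. Also
$$S_j\le\hat q_j(z)-\hat p_j(c)\le\tfrac12\big(q_j(z)-p_j(c)\big)+1.$$
Summing, and using (8) and $K\ge1/2$, we get
$$\sum_{j=k}^{k'}S_j\le1+\sum_{j=k}^{k'}\big(q_j(z)-p_j(c)\big)\le6K.$$

Cover the indices with $S_k>0$ greedily by such intervals. At most $\lceil(d-1)/(b+1)\rceil\le2N/f+1\le5N/(2f)$ intervals are needed. So $\sum_kS_k\le15KN/f$, and (11) gives
$$K\ge\frac{s^3N^2}{240\,n\rho}.\tag{12}$$

*Step 3: choice of $n$.* Take $n=\lceil N/(D-1)\rceil$. Then $d\le D-1$, so the diameter is at most $D$. Also $n\le3N/D\le f/8$, by the hypotheses on $D$.

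If $f\ge N/4$, then $\rho\le1+32mn/N$. Otherwise $m>N/2$, and $\rho\le n\le2mn/N$. In both cases $\rho\le97\max\{1,m/D\}$. Substituting in (12),
$$K\ge\frac{s^3}{69840}\min\Big\{ND,\frac{ND^2}{m}\Big\}.$$
Since $N/m=1/(1-2s)$, the theorem follows. ∎

## Appendix D

*Proof of Theorem 2.* As in [1], [2], we bound the disagreement and an average error separately. By Lemma 1(2), $\gamma_i(t)\le G\delta_t$.

*Step 1: disagreement.* Let $\xi_i(t)$ be the last term of the update in (3), so that $\|\xi_i(t)\|\le G\delta_t/2$. Then $x(t)=\sum_{k=0}^{t-1}P^k\xi(t-1-k)$. Since $T/H\le1/4$, (2) gives
$$\delta_{t-1-k}\le(1-1/H)^{-(k+1)}\delta_t\le(4/3)^{\lfloor k/T\rfloor+1}\delta_t.$$
By Lemma 1(3),
$$\|x_i(t)-x_j(t)\|\le\tfrac43G\delta_t\sum_{k\ge0}(2/3)^{\lfloor k/T\rfloor}=4TG\delta_t.\tag{13}$$

*Step 2: average error.* Put $e_i=\|x_i-\theta^*\|$ and $\bar e=\sum_i\pi_ie_i$. Omitting the argument $t$ on the right,
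$$x_i(t+1)-\theta^*(t)=\sum_j\big(P-\tfrac12I\big)_{ij}(x_j-\theta^*)+\tfrac12\big[x_i-\theta^*+\mathrm{sat}_{\gamma_i}(y_i-x_i)\big].$$
The matrix $P-\frac12I$ is nonnegative. The bracket has norm $e_i-\min\{e_i,\gamma_i\}$ for $i\notin\mathcal B_t$, and at most $e_i+\gamma_i$ for $i\in\mathcal B_t$. Using $\pi^TP=\pi^T$ and $\Delta_t\le\delta_t$,
$$\bar e(t+1)\le\bar e(t)+\delta_t+\tfrac12\Big(\sum_{i\in\mathcal B_t}\pi_i\gamma_i-\sum_{i\notin\mathcal B_t}\pi_i\min\{e_i,\gamma_i\}\Big).\tag{14}$$

*Step 3: induction.* We show that $\bar e(t)\le H\delta_t$. This holds at $t=0$. Assume it at time $t$.

If $\bar e(t)\ge5TG\delta_t$, then (13) gives $e_i\ge TG\delta_t\ge\gamma_i$ for all $i$. Since $\pi_i\gamma_i=4\delta_t/m$, the last term of (14) is at most $-2\delta_t$. So $\bar e(t+1)\le(H-1)\delta_t$.

Otherwise, (14) gives $\bar e(t+1)\le(5TG+1+G/2)\delta_t\le(H-1)\delta_t$.

In both cases $(H-1)\delta_t\le H\delta_{t+1}$ closes the induction. With (13), we obtain $e_i(t)\le10TG\delta_t$, which is the stated bound. ∎

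## Appendix E

*Proof of Proposition 1.* Take a spanning tree of depth at most $D$ with root $r$, and let $\mathcal T_i$ be the subtree rooted at $i$. For $|B|\le f$, put $a_r^B=5ND$ and
$$a_i^B=a^B_{\mathrm{parent}(i)}-4|\mathcal T_i|+8|B\cap\mathcal T_i|+2\qquad(i\ne r).$$
Each increment has magnitude at most $4N$, so $2\le a_i^B\le9ND$.

*Step 1: descent.* Given $B,B'$, let $\Psi=a^B+a^{B'}$ and $\chi_i=|\mathcal T_i|-|B\cap\mathcal T_i|-|B'\cap\mathcal T_i|$. Then $\chi_r\ge1$, and $\Psi_i-\Psi_{\mathrm{parent}(i)}=4-8\chi_i$ for $i\ne r$.

Let $i\in B\cup B'$. If $\chi_i\le0$, then $i\ne r$, and we let $j$ be its parent. If $\chi_i\ge1$, then some child $j$ has $\chi_j\ge1$, because $i$ itself contributes at most $0$ to $\chi_i$. In both cases
$$\Psi_j\le\Psi_i-4.\tag{15}$$

*Step 2: the estimator.* Use (2) with $H=9ND$, and set $x(0)=0$. Let $y_i^B=y_i$ for $i\notin B$, and $y_i^B=+\infty$ otherwise. The rule
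$$x_i(t+1)=\max_{|B|\le f}\Big[(2-a_i^B)\delta_t+\min\Big\{y_i^B(t),\ \min_{j\in\mathcal N_i}\big(x_j(t)+a_j^B\delta_t\big)\Big\}\Big]$$
is regular, since $\delta_t=\Delta_t$ for large $t$.

Let $B'$ be the fixed attacked set. We show by induction that $|x_i(t)-\theta^*(t)|\le a_i^{B'}\delta_t$ for all $i$. This holds at $t=0$.

The term $B=B'$ gives $x_i(t+1)\ge\theta^*(t)-(a_i^{B'}-2)\delta_t$. Conversely, every term is at most $\theta^*(t)+(a_i^{B'}-2)\delta_t$. For $i\notin B\cup B'$ this follows from $y_i^B(t)=\theta^*(t)$ and $a_i^B,a_i^{B'}\ge2$. For $i\in B\cup B'$ it follows by using the neighbour $j$ of (15). Hence
$$|x_i(t+1)-\theta^*(t+1)|\le(a_i^{B'}-1)\delta_t\le a_i^{B'}\delta_{t+1},$$
where the last step uses $a_i^{B'}\le H$. ∎

## Appendix F

*Proof of Proposition 2.* Suppose $K=E_{\rm fix}<\infty$. Run a rising ramp with no attack, and put $\Sigma_\nu=\sum_{t\in W_\nu}\Delta_t$. As $t_\nu\ge\nu$, we have $\Delta_{t_\nu}=o(\Sigma_\nu)$. So the mean estimate must increase by $(1-o(1))\Sigma_\nu$ over $W_\nu$.

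Since $\mathbf 1^TL(t)=0$, only the innovations move the mean. For large $t$ they move it by at most $\alpha(t)(K+1)\Delta_t$. This is a contradiction if $\alpha(t)\to0$, which proves part 1. They also move it by at most $\alpha(t)\gamma(t)$, so
$$\sum_{t\in W_\nu}\alpha(t)\gamma(t)\ge(1-o(1))\Sigma_\nu.\tag{16}$$

On $\Lambda_N$, the balance equations give $w_N^\infty=w_{N-1}^\infty=2^{-(N-2)}w_1^\infty$. Now let $\theta^*\equiv0$, and attack only agent $N$, with $y_N(t)=x_N(t)+\gamma(t)$. Then
$$x_N(t+1)-x_N(t)=\beta(t)w_N^\infty\big(x_{N-1}(t)-x_N(t)\big)+\alpha(t)\gamma(t)+o(\Delta_t).$$
Summing over $W_\nu$ gives
$$\sum_{t\in W_\nu}\alpha(t)\gamma(t)\le\big(2K\cdot2^{-(N-2)}+o(1)\big)\Sigma_\nu.$$
Comparison with (16) proves part 2. ∎

*Proof of Proposition 3.* The path is $\Gamma_{N,1}$, and $m=1$. Assume $K=E_{\rm fix}<\infty$, and let $0\le i<k\le f$. Lemma 4(2) gives $J_k(i)\ge k-i$. So every word of length $k$ and weight $i+1$ has $\lambda_k>\lambda_k^+(i)$, and thus $\lambda_k^+(0)<\dots<\lambda_k^+(k)$.

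Take the high word $c=0^f1^{f+1}$ and the low word $z=1^f0^{f+1}$. Lemma 3 gives $\hat q_k(z)\ge\hat p_k(c)+k+1$, so $q_k(z)-p_k(c)\ge2k$. Summing over $1\le k\le f$ and using (8) gives $4K\ge f(f+1)$.

For the second claim, use periods of length $2N+1$. Each period starts with all agents holding a common value $\bar x$, initially $0$. Let $\gamma_0=\Theta$, and let $\gamma_\nu$ be the sum of $\Delta_t$ over period $\nu-1$. Period $\nu$ has three phases.

1. In one step, each agent sets $x_i\leftarrow x_i+\mathrm{sat}_{\gamma_\nu}(y_i-x_i)$.
2. For $N$ steps, the agents run odd–even transposition sort, which sorts $N$ values on a path by neighbouring minimum and maximum operations [13].
3. For $N$ steps, the middle agent keeps its value, and every other agent copies its neighbour on the side of the middle.

Each step is local and satisfies (R1) and (R2). Let $\vartheta$ be the parameter at the start of the period. Inductively, $|\bar x-\vartheta|\le\gamma_\nu$. So at least $f+1$ agents hold $\vartheta$ after phase 1, the median equals $\vartheta$, and all agents end the period with this value.

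Throughout the period, the states stay within $\gamma_\nu$ of $\bar x$. The error is therefore at most $2\gamma_\nu+\gamma_{\nu+1}=(6N+3+o(1))\Delta_t$. ∎
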